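# Feature detection in smooth neuron models: a logarithmic law for the information per spike

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron is commonly summarized by a few linear stimulus features, and the summary is judged by the information per spike that it retains. We determine how this information, maximized over all filters, grows with the number $k$ of features. The neuron is a smooth deterministic system, driven by Gaussian noise over a finite window from a known initial state. It spikes when a differentiable variable crosses a threshold. Under a growth condition and a Lie bracket condition, the maximum is $(2r-\frac12)\log k+\mathcal I_*+o(1)$, where the integer $r$ and the constant $\mathcal I_*$ are given by formulas in the dynamics. We construct asymptotically optimal filters, show that all such filter sets have the same limiting distribution in time, and show that choosing filters sequentially gains only a bounded amount.

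The two conditions hold for the FitzHugh–Nagumo and Hodgkin–Huxley models with regular thresholds. Each doubling of $k$ then asymptotically adds $3/2$ bits for a white noise current with a threshold on the recovery or gating variables, and $7/2$ bits for an exponentially filtered current. We also prove that if finitely many features exactly describe the threshold condition of an analytic neuron started at rest, even near a single regular stimulus, then the kernels of the linearized equations already suffice there.

## 1 Introduction

Reverse correlation describes a neuron by a short list of features. The input is passed through $k$ linear filters, and a nonlinear function of the outputs gives the firing rate. The standard measure of such a description is the information per spike that it retains [3], and filters are often chosen to maximize this quantity [4]. For the Hodgkin–Huxley (HH) model, Agüera y Arcas, Fairhall and Bialek [2] found numerically that two features retain a substantial part of the information, and that a curved two-dimensional feature space retains about 90%.

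Hong, Agüera y Arcas and Fairhall [1] asked where the features come from. They linearized the subthreshold dynamics, kept a curved threshold, and showed that the features are then combinations of the first order kernels. Their simulations of the full FitzHugh–Nagumo (FN) model also produced modes that these kernels do not explain. Three questions remain. When is a finite description exact? When it is not, how much can the best $k$ features capture? Which properties of the ion channels decide what those features are?

We answer the first question locally for analytic systems started at rest (Theorem 1). We answer the other two as $k\to\infty$, under hypotheses (H1) and (H2) below (Theorem 2), and verify these hypotheses for FN and HH (Theorem 3). The noise need not be weak.

The closest mathematical work concerns mean errors in approximating Brownian functionals from point values [5, 6] or linear integrals [7, 8] of the driving path. We borrow from it the idea of an optimal density of observations. Gradient bounds for linear dimension reduction appear in [9], and spectral asymptotics for the second variation of a control system in [10]. A lower bound on mean error does not limit information, since a model could be poor on average and nearly exact for some stimuli. We therefore prove a limit theorem for the conditional firing rate itself, uniformly over all choices of filters.

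### 1.1 Spiking models

Let $x(t)\in\mathbb R^d$ solve
$$
dx/dt=f(x)+b\,\xi(t),\qquad x(0)=x_0,\qquad 0\le t\le T. \tag{1}
$$
Here $f$ is smooth, $b$ is a constant vector, and $\xi$ is unit white noise with integral $B(t)$. Since $x-bB$ solves an ordinary differential equation, (1) makes sense for every continuous path $B$ with $B(0)=0$. The initial state may be random. It is independent of $\xi$ and known to the observer.

A spike is an upward zero crossing of $\theta(x(t))$, where $\theta$ is smooth and $\nabla\theta\cdot b=0$. The last condition makes $\theta(x(t))$ differentiable in time. We write
$$
y=\theta(x(T)),\qquad w=\max\{\nabla\theta\cdot f(x(T)),\,0\}.
$$
Let $\Phi(t,t')$ be the Jacobian of the flow from $t'$ to $t\ge t'$. Our growth condition is the following.

**(H1)** We have $\mathbb Ee^{c|x_0|}<\infty$ for all $c$. Every derivative of $f$ and $\theta$ grows at most exponentially. For $x_0$ in the support of its law and every continuous $B$, the solution exists and
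$$
|x(t)|+\log^+\|\Phi(t,t')\|\le C(1+|x_0|+\|B\|_\infty).
$$

Throughout, $M$ denotes any quantity $C\exp(C(|x_0|+\|B\|_*))$, where $\|\cdot\|_*$ is the Hölder norm of exponent $0.45$. By (H1) and Fernique's theorem, $M$ has all moments. The positive constants $C$ and $c$ may change from line to line.

### 1.2 Information in linear features

Let $S\subset L^2[0,T]$ be a finite-dimensional space of filters. Let $\mathcal G$ be generated by $x_0$ and the features $\langle\varphi,\xi\rangle$, $\varphi\in S$. As in [1], the firing rate at time $T$ is the flux through the threshold:
$$
R=\lim_{\eta\to0}\frac1{2\eta}\,\mathbb E\big[w\,1_{|y|<\eta}\mid\mathcal G\big],\qquad \bar R=\mathbb ER. \tag{2}
$$
We assume $\bar R>0$. The information per spike [2, 3], in natural units, and its optimum are
$$
\mathcal I(S)=\mathbb E\Big[\frac R{\bar R}\log\frac R{\bar R}\Big],\qquad 
\mathcal I_k=\sup_{\dim S=k}\mathcal I(S).
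$$
No restriction is placed on the nonlinear stage. By Jensen's inequality, adding filters cannot decrease $\mathcal I$.

We also consider *sequential* families, in which each filter is a measurable function of $x_0$ and the preceding features. These allow the feature space to bend with the stimulus, in the spirit of [2]. Their optimum is denoted $\mathcal I_k^{\rm seq}$.

Finally, let $\nu$ be the weak limit of the measures $(2\eta)^{-1}1_{|y|<\eta}\,\mathbb P$ on pairs $(x_0,B)$. Averages over the spike-triggered ensemble are
$$
\langle F\rangle_{\rm spike}=\nu(wF)/\bar R.
$$
Both limits are shown to exist in §3.2.

## 2 Linear systems

We begin with the case in which a finite description is exact. The sensitivity of $y$ to the state at time $t$ is the covector $p(t)=\nabla\theta(x(T))\,\Phi(T,t)$. For a vector field $Z$, put
$$
p_Z(t)=p(t)\cdot Z(x(t)).
$$
The gradient of $y$ with respect to the stimulus is then $\gamma=p_b$.

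With the bracket $[X,Z]=DZ\,X-DX\,Z$, smooth stimuli satisfy
$$
\frac{d}{dt}p_Z=p_{[f,Z]}+\xi\,p_{[b,Z]}. \tag{3}
$$
Define $g_0=b$ and $g_{j+1}=[f,g_j]$.

If $x_0$ is a fixed point with Jacobian $J$, the first order kernels of [1] are the components of $e^{(T-t)J}b$. Let $E$ be their span. We say that $S$ *suffices* on a set $\mathcal U$ of paths if, whenever two paths in $\mathcal U$ differ by the integral of some $u\perp S$, the value $y$ vanishes at both or at neither.

**Theorem 1.** *Let $f$ and $\theta$ be real analytic, and let $x_0$ be a fixed point. Suppose that a finite-dimensional space $S$ suffices on a supremum-norm neighborhood of a path with $y=0$ and $\gamma\ne0$. Then $S\cap E$ suffices on a neighborhood of that path.*

*Proof.* Choose a polynomial $e$ and a small ball $\mathcal U$ around the path on which $\langle\gamma,e\rangle\ne0$. Let $\Sigma=\mathcal U\cap\{y=0\}$. Differentiating in directions orthogonal to $S$ shows that $\gamma\in S$ on $\Sigma$.

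Any path close to a point of $\Sigma$ can be moved into $\Sigma$ by adding a small multiple of $\int e$. Hence polynomial paths are dense in $\Sigma$, and so are nowhere differentiable paths. The gradients at polynomial paths of $\Sigma$ span a finite-dimensional space of smooth functions. That space is closed, so $\gamma$ is smooth in $t$ for every path in $\Sigma$.

We show by induction that $\gamma^{(j)}=p_{g_j}$ on $\Sigma$. Suppose this holds for $j$. Then
$$
t\mapsto p(t)\cdot g_j\big((x-bB)(t)+bB(t)\big)
$$
is smooth, while $p$ and $x-bB$ are $C^1$. Wherever $p_{[b,g_j]}(t)\neq0$, the implicit function theorem makes $B$ differentiable. Thus $p_{[b,g_j]}$ vanishes for nowhere differentiable paths in $\Sigma$, and by density on all of $\Sigma$. Equation (3) now gives the induction step for polynomial paths. Its integrated form extends to $\Sigma$ by continuity.

For a polynomial path in $\Sigma$, the function $\gamma$ is analytic in $t$ and
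$$
\gamma^{(j)}(0)=p(0)\cdot g_j(x_0)=p(0)(-J)^jb.
$$
Therefore $\gamma(t)=p(0)e^{-tJ}b\in E$. By density, $\gamma\in S\cap E$ throughout $\Sigma$. Every constant direction orthogonal to $S\cap E$ is thus tangent to the smooth hypersurface $\Sigma$. Lines in that direction starting in $\Sigma$ stay in $\Sigma$ until they leave $\mathcal U$. ∎

This is a converse to the construction of [1]: an exact description of this kind never needs more than $d$ features. The use of commuting brackets follows Krener's linearization criterion [11].

### 2.1 Higher order terms

We now turn to systems in which some bracket $[b,g_j]$ is nonzero. As is familiar from singular control [12], the least such $j$ is odd. Indeed, the identity
$$
[f,[g_i,g_l]]=[g_{i+1},g_l]+[g_i,g_{l+1}]
$$
shows inductively that $[g_i,g_l]=0$ for $i+l<j$, and that $[g_i,g_{j-i}]=(-1)^i[b,g_j]$. For even $j$, the choice $i=j/2$ would give a contradiction.

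Write $j=2r-1$. We call $r$ the *order* of the system and define
$$
A(t)=p_{[b,g_{2r-1}]}(t).
$$
Our second hypothesis says that this nonlinearity is visible to the threshold.

**(H2)** There are finitely many fields $Z_l$, obtained from $[b,g_{2r-1}]$ by brackets with $f$ and $b$ and by linear combination, such that $\max_l|\nabla\theta\cdot Z_l(x(T))|\ge1/M$.

We assume (H1) and (H2) from here on. By variation of constants, $x$, $p$ and each $p_Z$ are $C^1$ functions of $B$ in the supremum norm, with derivatives bounded by $M$. By (3) and continuity,
$$
\gamma^{(2r-1)}=p_{g_{2r-1}} \tag{4}
$$
for every path. With $\Delta=B(t')-B(t)$, Taylor's formula gives
$$
p_Z(t')-p_Z(t)=p_{[b,Z]}(t)\,\Delta+\tfrac12p_{[b,[b,Z]]}(t)\,\Delta^2+p_{[f,Z]}(t)(t'-t)+O(M|t'-t|^{1.35}). \tag{5}
$$

**Lemma 1.** *The variable $1/\|A\|_\infty$ has all moments.*

The proof is in Appendix B. We write $M'$ for any quantity $M(1+1/\|A\|_\infty)^C$. By Hölder continuity,
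$$
A\text{ has one sign and }|A|\ge\tfrac12\|A\|_\infty\text{ on some interval of length at least }1/M'. \tag{6}
$$

## 3 Fully nonlinear systems

Put $\mu=4r-1$ and $c_r=1/(2\mu\pi^{4r})$. For a probability density $\rho$ on $[0,T]$, define, with the convention $0\cdot\infty=0$,
$$
\mathcal E(\rho)=\Big\langle\log\int_0^TA(t)^2\rho(t)^{-\mu}\,dt\Big\rangle_{\rm spike}.
$$

**Theorem 2.** *Assume (H1), (H2) and $\bar R>0$. Then $\mathcal E$ has a finite minimum and a unique minimizer $\rho_*$, which satisfies almost everywhere*
$$
\rho_*(t)^{4r}=\bigg\langle\frac{A(t)^2}{\int A^2\rho_*^{-\mu}}\bigg\rangle_{\rm spike}. \tag{7}
$$

*(a) As $k\to\infty$,*
$$
\mathcal I_k=\Big(2r-\frac12\Big)\log k+\mathcal I_*+o(1),\qquad
\mathcal I_*=\Big\langle\log\frac{w}{\bar R\sqrt{2\pi e\,c_r}}\Big\rangle_{\rm spike}-\frac12\mathcal E(\rho_*).
$$
*Piecewise polynomials and windowed sinusoids attain this value up to $o(1)$.*

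*(b) Let $S_k$ be any $k$-dimensional spaces with $\mathcal I(S_k)=\mathcal I_k-o(1)$, with orthonormal bases $\varphi_1,\dots,\varphi_k$. Then $k^{-1}\sum_j\varphi_j(t)^2\,dt$ converges weakly to $\rho_*(t)\,dt$.*

*(c) There is a constant $C$ such that $\mathcal I_k\le\mathcal I_k^{\rm seq}\le\mathcal I_k+C$ for all $k$.*

The upper bound also covers stationary firing, with filters extending over the whole past, provided the hypotheses hold with the stationary law for $x_0$. Revealing $x_0$ and the entire stimulus before time $0$ can only add information. After that, only $x_0$ and the restrictions of the filters to $[0,T]$ matter, so the information is at most $\mathcal I_k$.

The proof has three steps. We first find the part of $\gamma$ that the filters miss, then the conditional firing rate, and finally the best allocation of filters. The standard Gaussian facts (G1)–(G4) are stated in Appendix A.

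### 3.1 Residual sensitivity

For large $k$, put
$$
\varepsilon=k^{-\mu/2},\qquad L=\lceil(k/\log k)^{1/5}\rceil,\qquad N=L^5.
$$
Divide $[0,T]$ into $N$ cells of length $\ell$, grouped into $L$ equal intervals $\Lambda_i$, which we call blocks. Let $S_0$ consist of the functions that are polynomials of degree at most $2r$ on each cell. Its dimension is $(2r+1)N=o(k)$. Let $Q_0$ project onto $S_0^\perp$.

Call a fixed or sequential family *admissible* if it has at most $2k$ filters and its span contains $S_0$. Any $k$ filters become admissible when a basis of $S_0$ is appended. Let $P$ project onto the span, and put $Q=1-P$. Given $\mathcal G$, the residual $Q\xi$ is a white noise on the range of $Q$. For sequential families this follows by conditioning on one feature at a time.

We write $X\prec x_k$ if $\|X\|_{L^q}\le C_{q,\iota}k^\iota x_k$ for all $q<\infty$ and $\iota>0$, uniformly over admissible families.

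Let $B^N$ interpolate $B$ linearly between cell endpoints. It is $\mathcal G$-measurable. Let $a$ be the step function whose value $a_i$ on $\Lambda_i$ is the value of $A$ at the left endpoint, computed from $B^N$. Put $\bar w=w(B^N)+1/k$. Then
$$
\|a-A\|_\infty+|\bar w-w|\le ML^{-0.45}. \tag{8}
$$

Let $\Theta$ act on each cell by removing the mean and multiplying the Fourier mode of frequency $\omega=2\pi j/\ell$ by $(i\omega)^{-2r}$. This operator is self-adjoint, semidefinite, and commutes with $a$. Its Hilbert–Schmidt and operator norms satisfy
$$
\|\Theta\|_{\rm HS}\prec\varepsilon,\qquad\|\Theta\|\prec\varepsilon k^{-1/2}.
$$
On a union of $n$ cells, its $j$th largest singular value is at least
$$
\Big(\frac{n\ell}{\pi(j+2n)}\Big)^{2r}. \tag{9}
$$

Set $K=Qa\Theta$. The approximate residual variance of $y$ is
$$
v=\begin{cases}\|KP\|_{\rm HS}^2+\frac12\|KQ\|_{\rm HS}^2&\text{for fixed filters},\\[2pt]
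\|KP\xi\|^2+\frac12\|KQ\|_{\rm HS}^2&\text{for sequential filters}.\end{cases}
$$
We normalize it by $s^2=v/\varepsilon^2+1/k$. With an independent white noise $\xi'$, define
$$
\xi_\lambda=P\xi+\lambda Q\xi+\sqrt{1-\lambda^2}\,Q\xi',\qquad
\Gamma=\int_0^1\langle Q\gamma(\xi),Q\gamma(\xi_\lambda)\rangle\,d\lambda.
$$
Below, $D$ applied to a random variable is its gradient with respect to $\xi$.

**Lemma 2.** *For admissible families:*

1. *$\|Q\gamma\|+\|D(Q_0\gamma)\|_{\rm HS}\prec\varepsilon$ and $s\prec1$.*
2. *$\Gamma/\varepsilon^2-s^2\prec k^{-1/25}$.*
3. *$s\ge s_0\ge1/M'$, where $s_0$ is a continuous function of $(x_0,B^N)$ that does not depend on the family.*
4. *$1/\|Q\gamma\|\prec1/\varepsilon$.*

*Proof.* (1) On a cell starting at $t_0$, equations (4), (5) and (8) give
$$
\gamma^{(2r-1)}(t)=\gamma^{(2r-1)}(t_0)+a\,(B(t)-B(t_0))+O(MN^{-0.54}).
$$
Integrate $2r-1$ times. The iterated integral of $B-B(t_0)$ differs from $\Theta\xi$ by a polynomial of degree at most $2r$, which $Q$ annihilates. Hence
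$$
\|Q\gamma-K\xi\|\le MN^{1-2r-0.54}\prec\varepsilon k^{-1/25}. \tag{10}
$$
We have $\|K\xi\|\le M\|\Theta\xi\|\prec\varepsilon$. Conditioning on $\mathcal G$ gives $\|KQ\xi\|\prec\varepsilon$, so $\|KP\xi\|\prec\varepsilon$ as well. This bounds $\|Q\gamma\|$ and $s$.

The functions $p$ and $x-bB$, and their gradients, are Lipschitz in $t$ with constant $M$. Also $DB(t)=1_{[0,t]}$. By (4),
$$
\|D\gamma^{(2r-1)}(t)-D\gamma^{(2r-1)}(t_0)\|\le M\big(\ell^{1/2}+|B(t)-B(t_0)|\big).
$$
Integrating $2r-1$ times bounds every $L^q$ norm of $\|D(Q_0\gamma)\|_{\rm HS}$ by $C_q\ell^{2r-1/2}\prec\varepsilon$.

(2) Given $\mathcal G$, the variable $\langle K\xi,K\xi_\lambda\rangle$ is a Gaussian polynomial of degree two. Its mean is $\|KP\xi\|^2+\lambda\|KQ\|_{\rm HS}^2$. Its standard deviation is at most
$$
C\|K\|\big(\|KP\xi\|+\|K\|_{\rm HS}\big)\prec\varepsilon^2k^{-1/2}.
$$
Estimate (10) also holds for $\xi_\lambda$, with the same $K$. By (G4), uniformly in $\lambda$,
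$$
\langle Q\gamma(\xi),Q\gamma(\xi_\lambda)\rangle-\|KP\xi\|^2-\lambda\|KQ\|_{\rm HS}^2\prec\varepsilon^2k^{-1/25}. \tag{11}
$$

For fixed filters, write $K=\sum_ia_iK_i$ with deterministic $K_i=Q1_{\Lambda_i}\Theta$. Each of the $L^2$ forms $\langle K_iP\xi,K_jP\xi\rangle$ differs from its mean by an amount $\prec\varepsilon^2k^{-1/2}$. Since $|a_i|\le M$,
$$
\|KP\xi\|^2-\|KP\|_{\rm HS}^2\prec\varepsilon^2k^{-1/10}.
$$
Integrating (11) over $\lambda$ proves the claim in both cases.

(3) Define
$$
s_0^2=\frac1k+\frac1{2\varepsilon^2}\inf_{Q'}\|Q'a\Theta Q'\|_{\rm HS}^2,
$$
where $Q'$ ranges over orthogonal projections of corank at most $2k$. This is continuous in $a$, and $s\ge s_0$.

For a suitable $M'$, the condition $k>M'$ implies that $\|a-A\|_\infty\le\|A\|_\infty/4$ and that whole cells fill at least half of the interval in (6). By (9), $a\Theta$ then has $3k$ eigenvalues of one sign and of modulus at least $k^{-2r}/M'$. By the min–max principle, $Q'a\Theta Q'$ has $k$ such eigenvalues. Thus $s_0\ge1/M'$. If instead $k\le M'$, the term $1/k$ gives the same conclusion.

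(4) Equation (11) at $\lambda=1$, together with the comparison following it, bounds $\|Q\gamma\|^2/\varepsilon^2$ below by $s^2$, up to an error $\prec k^{-1/25}$. By part 3 and Lemma 1,
$$
\mathbb P\big(\|Q\gamma\|^2<k^{-\mu-\iota}\big)\le C_{q,\iota}k^{-q}\qquad\text{for all }q,\iota>0.
$$
Negative moments also require control at arbitrarily small scales. For any $k'\ge2k$, append the space $S_0$ belonging to $k'$. The enlarged family is admissible for $k'$, and its residual gradient is no larger. Hence
$$
\mathbb P\big(\|Q\gamma\|^2<(k')^{-\mu-1}\big)\le C_q(k')^{-q}\qquad\text{for every }k'\ge2k.
$$
Integrating these two tail bounds proves the claim. ∎

### 3.2 Conditional firing rate

We first construct the spike-triggered ensemble. By Lemma 2(4), $1/\|\gamma\|$ has all moments. Put $U_0=\gamma/\|\gamma\|^2$. By (G1) and (G2), $y$ has a bounded density and
$$
\lim_{\eta\to0}\frac1{2\eta}\mathbb E[F\,1_{|y|<\eta}]=\mathbb E[1_{y>0}\,\delta(FU_0)]. \tag{12}
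$$
The expressions on the left are bounded by $C(\|F\|_{L^4}+\|DF\|_{L^4})$.

The Hölder norm of $B$ is Lipschitz under $L^2$ shifts of $\xi$, so we may take $F=M$. This gives tightness and uniform integrability. The limit $\nu$ therefore exists, $M$ has all $\nu$-moments, and $\nu(F)$ equals (12) whenever $F$ is continuous and $|F|+\|DF\|\le M$. This is the surface measure of Airault and Malliavin [13].

Taking $F=(2-\|A\|_\infty/u)_+$ and using Lemma 1 gives $\nu(\|A\|_\infty\le u)\le C_qu^q$. Thus $M'$ also has all $\nu$-moments.

Let $\bar y=\mathbb E[y\mid\mathcal G]$ and $\zeta=\bar y/(\varepsilon s)$, and let $\mathcal N$ be the standard normal density.

**Lemma 3.** *The limit (2) exists in every $L^q$. For admissible families and some $c>0$,*
$$
\Big(1+\frac{|\bar y|}\varepsilon\Big)^4\,\Big|\varepsilon R-\frac{\bar w}s\,\mathcal N(\zeta)\Big|\prec k^{-c}. \tag{13}
$$

*Proof.* We use the Malliavin–Stein method [15], conditionally on $\mathcal G$. Put $Y=(y-\bar y)/\varepsilon$. By (G3),
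$$
\mathbb E[Y\chi(Y)\mid\mathcal G]=\mathbb E[\chi'(Y)\,\Gamma/\varepsilon^2\mid\mathcal G].
$$
Taking odd powers for $\chi$ and applying Hölder's inequality gives $Y\prec1$.

Let $Y'$ be an independent standard normal variable. Differentiating $\mathbb E[\chi(\sqrt t\,Y+\sqrt{1-t}\,sY')\mid\mathcal G]$ in $t$ and using the same identity gives
$$
\big|\mathbb E[\chi(Y)-\chi(sY')\mid\mathcal G]\big|\le\tfrac12\|\chi''\|_\infty\,\mathbb E\big[|\Gamma/\varepsilon^2-s^2|\mid\mathcal G\big].
$$
By Lemma 2(2) and (8), there is an $X\prec k^{-1/25}$, independent of the choice of $\chi$, such that
$$
\big|\mathbb E[w\chi(Y)-\bar w\chi(sY')\mid\mathcal G]\big|\le(\|\chi\|_\infty+\|\chi''\|_\infty)X. \tag{14}
$$

Next apply (G2) in the residual Gaussian space, with $U=\varepsilon Q\gamma/\|Q\gamma\|^2$. The measure $\mathbb E[w\,1_{Y\in du}\mid\mathcal G]$ has the continuous density
$$
H(u)=\mathbb E[1_{Y>u}\,\delta(wU)\mid\mathcal G].
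$$
By Lemma 2(1), Lemma 2(4) and (G1), both $\delta(U)\prec1$ and $\delta(wU)\prec1$. Dominated convergence gives (2), with $\varepsilon R=H(-\bar y/\varepsilon)$. For a family that is not admissible, enlarge it and take conditional expectations.

The unweighted conditional density of $Y$ is bounded by $\mathbb E[|\delta(U)|\mid\mathcal G]$. Also $\delta(wU)$ has conditional mean zero, and $Y\prec1$. Cauchy–Schwarz therefore gives
$$
\sup_{u\ne u'}\frac{|H(u)-H(u')|}{|u-u'|^{1/2}}\prec1,\qquad\sup_u(1+|u|)^8H(u)\prec1.
$$
The function $(\bar w/s)\mathcal N(u/s)$ obeys the same bounds.

Use (14) with a smooth mollifier of width $k^{-1/100}$. The two mollified densities differ by an amount $\prec k^{3/100-1/25}$, and removing the mollifier costs $\prec k^{-1/200}$. Hence
$$
\sup_u\big|H(u)-(\bar w/s)\mathcal N(u/s)\big|\prec k^{-1/200}.
$$
The geometric mean of this estimate and the decay estimate is (13). ∎

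**Lemma 4.** *Uniformly over fixed admissible spaces $S$,*
$$
\mathcal I(S)=\Big\langle\log\frac{w}{\bar R\sqrt{2\pi e}\;\varepsilon s}\Big\rangle_{\rm spike}+o(1). \tag{15}
$$

This is the information in a spike whose time has Gaussian jitter of standard deviation $\varepsilon s/w$.

*Proof.* We use the following estimate repeatedly:
$$
X\prec k^{-c}\quad\Longrightarrow\quad\varepsilon^{-1}\,\mathbb E\big[|X|(1+|\bar y|/\varepsilon)^{-2}\big]=o(1). \tag{16}
$$
To prove it, bound $(1+|\bar y|/\varepsilon)^{-2}$ by $(1+|Y|)^2(1+|y|/\varepsilon)^{-2}$. Since $y$ has a bounded density, Hölder's inequality bounds the expression in (16) by $C\varepsilon^{-1/q}\|X(1+|Y|)^2\|_{L^q}$. Take $q$ large.

The function $\Psi(u)=u\log u$ satisfies
$$
|\Psi(u)-\Psi(u')|\le C|u-u'|^{1/2}(1+u+u').
$$
Thus (13) and (16) give
$$
\mathbb E[R\log(\varepsilon R)]=\mathbb E\Big[\frac{\bar w\,\mathcal N(\zeta)}{\varepsilon s}\Big(\log\frac{\bar w}{\sqrt{2\pi}\,s}-\frac{\zeta^2}2\Big)\Big]+o(1). \tag{17}
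$$

Let $F$ be either $\bar w$ or $\bar w\log(\bar w/(\sqrt{2\pi}s))$. Since $\sqrt v$ is a seminorm in $a$ bounded by $\|\Theta\|_{\rm HS}\|a\|_\infty$, we have $\|Ds\|\prec1$. Consequently $|F|+\|DF\|\prec1$.

Moreover, $D\bar y=P\,\mathbb E[\gamma\mid\mathcal G]$. Comparing $\gamma$ with its value at $B^N$ and using Lemma 2(1) gives $\|D\bar y-\gamma\|\prec k^{-0.45}$. Hence $\langle D\bar y,U_0\rangle-1\prec k^{-0.45}$.

For a Schwartz function $\chi$, put $G(u)=\int_{-\infty}^u\chi$. Integration by parts gives
$$
\mathbb E\Big[F\chi(\zeta)\Big(\frac{\langle D\bar y,U_0\rangle}{\varepsilon s}-\frac{\zeta\langle Ds,U_0\rangle}s\Big)\Big]=\mathbb E[G(\zeta)\,\delta(FU_0)].
$$
By (16), the left side is $\mathbb E[F\chi(\zeta)/(\varepsilon s)]+o(1)$. The signs of $y$ and $\bar y$ can differ only if $|\bar y|/\varepsilon\le|Y|$, so
$$
(1+|\bar y|/\varepsilon)^2\,\Big|G(\zeta)-1_{y>0}\int\chi\Big|\prec1.
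$$
By (12) and (16), the right side is therefore $\nu(F)\int\chi+o(1)$.

Apply this to (17), with $\chi(u)=\mathcal N(u)$ and $\chi(u)=u^2\mathcal N(u)$. We obtain
$$
\mathbb E[R\log(\varepsilon R)]=\nu\Big(\bar w\log\frac{\bar w}{\sqrt{2\pi e}\,s}\Big)+o(1).
$$
Finally, (8) and the bound $|\log s|\le\log(kM')$ allow us to replace $\bar w$ by $w$. ∎

### 3.3 Optimal features

We now prove Theorem 2.

**The minimizer.** By Hölder's inequality and (6), every probability density satisfies
$$
\int A^2\rho^{-\mu}\ge\Big(\int|A|^{1/(2r)}\Big)^{4r}\ge1/M'. \tag{18}
$$
The uniform density has finite $\mathcal E$, so $\inf\mathcal E$ is finite.

For two densities with finite $\mathcal E$, put $\mathcal H=\int\sqrt{\rho_1\rho_2}\in(0,1]$. Cauchy–Schwarz gives
$$
\mathcal E(\sqrt{\rho_1\rho_2}/\mathcal H)\le\tfrac12\mathcal E(\rho_1)+\tfrac12\mathcal E(\rho_2)+\mu\log\mathcal H.
$$
Thus $\mathcal H\to1$ when both densities approach the infimum. All minimizing sequences are therefore Cauchy in Hellinger distance and converge in $L^1$ to the same density $\rho_*$. By Fatou's lemma, $\rho_*$ is a minimizer.

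Differentiating $\mathcal E$ at $u=0$ along the normalized densities $\rho_*e^{u\chi}$, for bounded $\chi$, gives (7) where $\rho_*>0$. Where $\rho_*=0$, finiteness of $\mathcal E(\rho_*)$ makes both sides vanish almost everywhere. Mixing $\rho_*$ with the uniform density and then smoothing shows that continuous positive densities approach the minimum.

**Upper bound in (a).** Given any $k$-dimensional space, append $S_0$ and call the result $S$. Since $a$ commutes with $\Theta$,
$$
v=\tfrac12\|K\|_{\rm HS}^2+\tfrac12\|KP\|_{\rm HS}^2\ \ge\ \tfrac12\sum_ia_i^2\operatorname{tr}(Q\Theta^21_{\Lambda_i}). \tag{19}
$$
Put $k_i=\operatorname{tr}(P1_{\Lambda_i})$, so that $\sum_ik_i=\dim S$. Let $n=N/L$.

In an eigenbasis of $\Theta$ on $\Lambda_i$, the diagonal entries of $P$ lie in $[0,1]$ and sum to $k_i$. The $i$th trace in (19) is therefore at least the sum of the eigenvalues of $\Theta^2$ on that block beyond the largest $\lceil k_i\rceil$. By (9), it is at least
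$$
\frac{|\Lambda_i|^{4r}}{\mu\pi^{4r}}\,(k_i+4n)^{-\mu}.
$$
Define a probability density by
$$
\rho_S=\frac{k_i+4n}{|\Lambda_i|(\dim S+4N)}\quad\text{on }\Lambda_i.
$$
It satisfies $\rho_S\ge c/\log k$. Since $\dim S+4N=(1+o(1))k$,
$$
s^2\ge(1-o(1))\,c_r\int a^2\rho_S^{-\mu}.
$$
By (8) and Lemma 2(3), this implies the pathwise bound
$$
c_r\int A^2\rho_S^{-\mu}\le s^2\big(1+o(1)+M'k^{-c}\big).
$$
Substitution in (15) gives, uniformly in $S$,
$$
\mathcal I(S)\le\frac\mu2\log k+\mathcal I_*-\tfrac12\big(\mathcal E(\rho_S)-\mathcal E(\rho_*)\big)+o(1). \tag{20}
$$

**Lower bound in (a).** Fix a continuous positive density $\rho$. On each cell, add to $S_0$ the sines and cosines of the first
$$
j_*=\Big\lfloor\tfrac12(k-\dim S_0)\int_{\rm cell}\rho\Big\rfloor
$$
frequencies. The resulting space $S$ has dimension at most $k$. Uniformly over cells, $2j_*=(1+o(1))k\ell\rho(t)\to\infty$.

The operators now act cell by cell. On one cell,
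$$
\|Q\Theta\|_{\rm HS}^2\le2\sum_{j>j_*}\Big(\frac\ell{2\pi j}\Big)^{4r}\le\frac{\ell^{4r}}{\mu\pi^{4r}}(2j_*)^{-\mu}.
$$
The operator $Q\Theta P$ annihilates the chosen sinusoids. It thus has rank at most $2r+1$ and norm at most $(\ell/(2\pi j_*))^{2r}$. Its squared Hilbert–Schmidt norm is $O(1/j_*)$ times the bound just displayed.

The equality in (19), together with (8) and (18), yields
$$
s^2\le\big(1+o(1)+M'k^{-c}\big)\,c_r\int A^2\rho^{-\mu}.
$$
Insert this in (15), let $k\to\infty$, and then let $\mathcal E(\rho)$ approach its minimum. Since $\mu/2=2r-\frac12$, this proves (a).

**Part (b).** Let $S=S_k+S_0$. By (a) and (20), the densities $\rho_S$ form a minimizing sequence, so they converge to $\rho_*$. The block masses of $\rho_S$ and of $k^{-1}\sum_j\varphi_j^2$ differ by $O(N/k)$ in total. The block length tends to zero, which gives weak convergence.

**Part (c).** Append $S_0$ to a sequential family. By Lemmas 2(3) and 3, we have $\varepsilon R\le1+\bar w/s_0$ outside an event of probability $O(k^{-q})$ for every $q$. Also $\varepsilon R\prec1$. Since $\bar w/s_0$ is continuous and $\mathcal G$-measurable,
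$$
\mathbb E[R\log(\varepsilon R)]\le\nu\big(w\log(1+\bar w/s_0)\big)+o(1)\le\nu(M')+o(1).
$$
Hence $\mathcal I_k^{\rm seq}\le\log(1/\varepsilon)+C$ for large $k$. Part (a) and monotonicity in $k$ finish the proof. ∎

## 4 FitzHugh–Nagumo and Hodgkin–Huxley models

We use the models as given in [1]. The FN equations are
$$
C_m\dot V=F(V)-W+I,\qquad\dot W=V-b_0W,
$$
where $F$ is a cubic with leading coefficient $-1$. The HH equations are
$$
C_m\dot V=I-\bar g_L(V-E_L)-\bar g_Kn^4(V-E_K)-\bar g_{Na}m^3h(V-E_{Na}),
$$
$$
\dot z=\alpha_z(V)(1-z)-\beta_z(V)z,\qquad z=m,n,h,
$$
with gates initially in $[0,1]$ and the standard rates [1, Appendix C]. We consider two drives, with any $I_0$ and any $\sigma,\tau>0$.

- *White current:* $I=I_0+\sigma\xi$, and $\theta$ depends only on the recovery or gating variables.
- *Filtered current,* as in [2]: $\dot I=-(I-I_0)/\tau+\sigma\xi$, with $I$ included in the state. Here $\theta$ may depend on voltage as well.

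Call the threshold *regular* if $|\nabla\theta|$ is bounded away from zero and each derivative of $\theta$ grows at most exponentially.

**Theorem 3.** *For FN and HH with a regular threshold and an initial state having all exponential moments, (H1) and (H2) hold. The order is $r=1$ for white current and $r=2$ for filtered current. In both cases,*
$$
A(t)=\pm(\sigma/C_m)^2\,p(t)\cdot\partial_V^2f(x(t)). \tag{21}
$$
*Consequently, if $\bar R>0$, then $\mathcal I_{2k}-\mathcal I_k$ tends to $3/2$ bits for white current and to $7/2$ bits for filtered current.*

*Proof.* **Order.** Let $e_V$ be the unit voltage direction. For white current, $b=(\sigma/C_m)e_V$ and $[b,g_1]=-(\sigma/C_m)^2\partial_V^2f$.

For filtered current, $b$ and $g_1=b/\tau-(\sigma/C_m)e_V$ are constant, and $g_2=g_1/\tau+(\sigma/C_m)\partial_Vf$ is independent of $I$. Therefore
$$
[b,g_1]=[b,g_2]=0,\qquad[b,g_3]=-[g_1,g_2]=(\sigma/C_m)^2\partial_V^2f.
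$$
In either case, the Jacobi identity shows that the class of fields allowed in (H2) is closed under $\partial_V$. It contains $Z_j=\partial_V^jf$ and $[f,Z_j]$ for all $j\ge2$.

**FN.** For large $|V|$, the cubic has the opposite sign to $V$. Gronwall's inequality applied to $x-bB$ therefore gives the bound on $x$ in (H1). The symmetric part of $Df$ is bounded above, so $\Phi$ is bounded.

The field $Z_3$ is a nonzero constant multiple of $e_V$, and $[f,e_V]=-F'(V)e_V/C_m-e_W$. Pairing these two fields with $\nabla\theta$ controls $|\nabla\theta|$ up to a factor $M$. This gives (H2).

**HH, growth.** The gates remain in $[0,1]$. The voltage equation is then affine in $V$ with bounded coefficients, which bounds $x$.

The six rates have bounded logarithmic derivatives. A variation of a gate therefore obeys
$$
\frac d{dt}\delta z=-(\alpha_z+\beta_z)\,\delta z+O(\alpha_z+\beta_z)\,\delta V.
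$$
It follows that $|\delta z(t)|\le|\delta z(t')|+C\sup_{[t',t]}|\delta V|$. Substituting this in the voltage variation and applying Gronwall's inequality gives $\|\Phi\|\le\exp(C(1+\|V\|_\infty))$. This proves (H1).

**HH, brackets.** The six functions $\alpha_z''$ and $\beta_z''$ are linearly independent. Indeed, $\alpha_m$, $\alpha_n$ and $\beta_h$ have complex poles with distinct real parts, while the other three rates are exponentials with distinct nonzero exponents.

The Wronskian of the six second derivatives is thus a nonzero quotient of exponential polynomials with real exponents. Its modulus is at least $e^{-C|V|}$ for large $|V|$, and its entries are at most $e^{C|V|}$. On a bounded interval, analyticity and compactness show that finitely many derivatives give rank six everywhere.

The only nonzero components of $Z_j$ are the gate components $\alpha_z^{(j)}(1-z)-\beta_z^{(j)}z$. Hence, for some $j_0$ and every covector $u$ on the gates,
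$$
\max_{2\le j\le j_0}|u\cdot Z_j(x(T))|\ge|u|/M. \tag{22}
$$
Taking $u=\nabla_z\theta$ controls the gate components of $\nabla\theta$. For the voltage component, let $f_V$ be the voltage drift. Then
$$
\nabla\theta\cdot[f,Z_j]=-\partial_V\theta\;\nabla_zf_V\cdot Z_j+O(M|\nabla_z\theta|).
$$
Because $E_K\ne E_{Na}$, we have $|\nabla_zf_V|\ge c\min(m,n)^3$. Along the trajectory all rates lie between $1/M$ and $M$, so $m(T),n(T)\ge1/M$. A second use of (22) now controls $|\partial_V\theta|$, which proves (H2). ∎

The condition $\bar R>0$ holds, for example, for filtered current and any constant voltage threshold. A suitable smooth stimulus makes $V$ cross the threshold with positive slope at time $T$, and $\gamma'(T)=-\sigma/C_m\ne0$. Integrating over one Gaussian coordinate in which $y$ is strictly monotone shows that each small neighborhood of this stimulus has positive $\nu$-measure.

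## 5 Summary

For an analytic neuron started at rest, the first order kernels found in [1] suffice near any regular spike-triggering stimulus at which finitely many features suffice. The FN and HH models admit no exact finite description. At arbitrarily fine time resolution their spikes carry unbounded information, but the best $k$ features retain only $(2r-\frac12)\log k+\mathcal I_*+o(1)$. Sequential choice of filters does not change the slope.

The biophysics enters through (21). For HH,
$$
A(t)=\pm\frac{\sigma^2}{C_m^2}\sum_{z=m,n,h}\frac{\partial y}{\partial z(t)}\Big[\alpha_z''(V)(1-z)-\beta_z''(V)z\Big].
$$
This is the voltage curvature of the gating rates, weighted by the influence of each gate on the spike. Through (7), it fixes how any large set of maximally informative filters is distributed in time. In the optimal construction of §3.3, the neuron reads the stimulus up to an angular frequency of about $\pi k\rho_*(t)$.

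The law is asymptotic, and does not predict the information in two or three features. We have not treated channel noise, discontinuous resets, or a voltage threshold under unfiltered white noise, for which the flux formula (2) does not apply. For stationary firing with an unknown initial state we have proved only the upper bound. A matching lower bound would require control of how the driven neuron forgets its past.

## Appendix A. Gaussian calculus

Let $D$ be the Malliavin derivative and $\delta$ its adjoint. We use the following facts from [14, Chapters 1–2] and [15, Chapter 2]. The variables and their first derivatives are assumed to have all moments.

**(G1)** We have $\mathbb E\langle DF,U\rangle=\mathbb E[F\delta(U)]$. For $1<q<\infty$,
$$
\|\delta(U)\|_{L^q}\le C_q(\|U\|_{L^q}+\|DU\|_{L^q}),
$$
with the Hilbert–Schmidt norm on $DU$ and a constant independent of the Gaussian space.

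**(G2)** If $\langle DY,U\rangle=1$, the measure $\mathbb E[F1_{Y\in du}]$ has the continuous density $\mathbb E[1_{Y>u}\,\delta(FU)]$.

**(G3)** For an independent copy $\xi'$ of $\xi$,
$$
\operatorname{Cov}(F,G)=\int_0^1\mathbb E\big\langle DF(\xi),DG(\lambda\xi+\sqrt{1-\lambda^2}\,\xi')\big\rangle\,d\lambda.
$$

**(G4)** A Gaussian polynomial of degree at most two satisfies $\|F\|_{L^q}\le C_q\|F\|_{L^2}$.

## Appendix B. Proof of Lemma 1

We use a pathwise form of Norris's lemma [16], following the idea of Hairer and Pillai [17]. Call a field $Z$ *small* if, for some $c>0$,
$$
\mathbb P\big(\|A\|_\infty\le u,\ \|p_Z\|_\infty>u^c\big)=O(u^q)\quad\text{for every }q,\text{ as }u\to0.
$$
The field $[b,g_{2r-1}]$ is small, and linear combinations of small fields are small. Factors of $M$ can be absorbed by decreasing $c$.

Suppose $Z$ is small, and put $\eta=u^c$. Partition $[0,T]$ into intervals with lengths between $\eta/2$ and $\eta$. The Brownian small ball estimate shows that $B$ oscillates by at least $2\eta^{0.6}$ on every interval, except with probability at most $C\eta^{-1}\exp(-c\eta^{-0.2})$.

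Outside this event, each $t$ has a $t'$ with $|t'-t|\le\eta$ and $|B(t')-B(t)|\ge\eta^{0.6}$. When $\|p_Z\|_\infty\le\eta$, equation (5) then gives
$$
\|p_{[b,Z]}\|_\infty\le(2\eta+M\eta^{0.9})\,\eta^{-0.6}\le M\eta^{0.3}.
$$
So $[b,Z]$ is small, and hence so is $[b,[b,Z]]$.

Choose one exponent $c$ valid for these two fields and for $Z$. Applying (5) with $|t'-t|=u^{c/2}$ gives $\|p_{[f,Z]}\|_\infty\le Mu^{0.175c}$ outside the exceptional events. So $[f,Z]$ is small too.

Every field in (H2) is therefore small. Since $\max_l|p_{Z_l}(T)|\ge1/M$, it follows that $\mathbb P(\|A\|_\infty\le u)=O(u^q)$ for every $q$. ∎
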